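\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{Simplex-Structured Matrix Factorization: A Direct Proof of Facet-based Identifiability and Its Exact Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short direct proof of the identifiability theorem of Abdolali and Gillis for simplex-structured matrix factorization, $X=WH$, under their facet-based conditions. These conditions involve a threshold $s$ on the number of data points per facet. The proof is a formula for the convex hull of the columns of $W$ in terms of $X$ and $s$, which gives both uniqueness and the correctness of their brute-force algorithm. The original theorem also compares factorizations with different thresholds, and in that generality it is false. For $r$ basis vectors and $d=\rank(X)$, we prove it when $r=d$ or $d\leq 3$, and give a counterexample for every other pair $(r,d)$. We also correct the guarantee for their greedy algorithm.
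\end{abstract}

\section{Introduction}

Many data sets consist of mixtures of a few unknown sources, such as the materials in a hyperspectral image or the topics in a corpus. A factorization of the data reveals these sources only if it is unique.

\paragraph{Simplex-structured matrix factorization}
An exact simplex-structured matrix factorization (SSMF) of $X\in\R^{m\times n}$ is an identity $X=WH$ in which $W$ has $r$ columns and each column of $H$ is nonnegative with sum one. We write $\conv(A)$ and $\aff(A)$ for the convex and affine hulls of the columns of a matrix $A$. The \emph{distinct} columns of $X$ are called the data points. Finding an SSMF thus means enclosing the data points in a polytope $\conv(W)$.

\paragraph{Identifiability}
To single out one enclosing polytope, Abdolali and Gillis~\cite{AG} introduced the facet-based conditions (FBC). Roughly, every facet of $\conv(W)$ must carry at least $s$ data points, and every other facet of $\conv(X)$ fewer than $s$. Their main theorem\footnote{All statements and numbers quoted from~\cite{AG} refer to the arXiv text of July 2020.} \cite[Theorem~1]{AG} asserts that two factorizations of $X$ satisfying the FBC have the same $W$, up to the order of its $r$ columns. Its statement does not mention $s$, and its proof lets the two factorizations use different values of $s$. We settle both readings.

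\paragraph{Contribution and outline of the paper}
Section~\ref{sec:related} compares our argument with earlier work. The results come in the next three sections, where $d=\rank(X)$.
\begin{enumerate}
\item In Section~\ref{sec:ident}, we prove uniqueness for any given threshold and all $r$ and $d$ (Theorem~\ref{th:main}). The proof takes one paragraph and uses no lemma. With different thresholds, uniqueness follows when $r=d$ or $d\leq3$ (Corollary~\ref{cor:two}), and it is false for all $r>d\geq4$ (Theorem~\ref{th:sharp}).

\item In Section~\ref{sec:bfpi}, we show that the brute-force algorithm of~\cite{AG} evaluates the formula of Theorem~\ref{th:main}, and is therefore correct (Theorem~\ref{th:bfpi}).

\item In Section~\ref{sec:gfpi}, we show that the greedy algorithm of~\cite{AG} can fail under the FBC, and that a rank test repairs it (Theorem~\ref{th:gfpi}).
\end{enumerate}

\section{Related Works: identifiability of SSMF and its proofs}\label{sec:related}

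\paragraph{Separability and minimum volume}
The matrix $W$ can be recovered when its columns occur among the data points~\cite{AGKM}. It is also the unique solution of minimum volume when it has full column rank and $H$ is sufficiently scattered~\cite{Fu,Lin15}. The FBC require none of these properties.

\paragraph{Facet identification}
Ge and Zou~\cite{GZ} recover $W$ by intersecting faces that contain enough data. Lin et al.~\cite{Lin18} list the facets of $\conv(X)$ and select those of $\conv(W)$ with an inscribed ellipsoid. Selecting them by a threshold on the number of data points is the approach of~\cite{AG}. The later paper~\cite{ABG} refers to~\cite{AG} for identifiability under the FBC, and we know of no other proof.

\paragraph{The proof of Abdolali and Gillis}
In~\cite{AG}, Lemma~1 shows that facets of $\conv(W)$ give facets of $\conv(X)$. Uniqueness is then argued by contradiction: one takes two factorizations, orders their thresholds, and picks a facet that distinguishes them. Recovery is treated separately, through polar polytopes and two more lemmas.

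The geometric observation that we use is theirs. One inclusion of our identity~\eqref{eq:main} is their Lemma~1, reproved here in a sentence, and their Lemma~3 expresses both inclusions in dual coordinates. The simplification is to prove this identity first, as an equality between sets of half-spaces. Its right-hand side does not involve $W$, so no separate uniqueness argument is left to make. In particular, the choice of a distinguishing facet disappears, and this is the step at which the original proof has a gap.

\paragraph{Summary}
The original uniqueness proof is already short. The gain is that a single paragraph now replaces it and all three lemmas, and shows exactly what is true; see Table~\ref{tab:summary}. To our knowledge, the counterexamples are new.

\begin{table}[ht]
\centering\small
\caption{The guarantees of~\cite{AG} and their status.}\label{tab:summary}
\medskip
\begin{tabular}{|l||l|l|}
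\hline
Guarantee & In~\cite{AG} & In this paper\\ \hline
Uniqueness, one threshold & Theorem 1 & Theorem~\ref{th:main}\\
Uniqueness, two thresholds, $r=d$ or $d\leq3$ & Theorem 1 & Corollary~\ref{cor:two}\\
Uniqueness, two thresholds, $r>d\geq4$ & Theorem 1 & false (Theorem~\ref{th:sharp})\\
Brute-force recovery & Theorem 2 & Theorem~\ref{th:bfpi}\\
Greedy recovery & Theorem 5 & false; repaired in Theorem~\ref{th:gfpi}\\ \hline
\end{tabular}
\end{table}

\section{Identifiability of SSMF under the facet-based conditions}\label{sec:ident}

We represent a facet by the half-space that it bounds. For a matrix $A$, let $\F(A)$ be the set of \emph{facet half-spaces} of $\conv(A)$. These are the closed half-spaces of $\aff(A)$ that contain all columns of $A$ and whose boundary is affinely spanned by columns of $A$. Let
\[
\F_s(X)\;=\;\{K\in\F(X)\mid \text{the boundary of $K$ contains at least $s$ data points}\}.
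\]
The main proof uses only two textbook facts \cite[Chapter~2]{Ziegler}: a polytope of positive dimension is the intersection of its facet half-spaces, and each of its vertices lies on a facet.

Here is \cite[Assumption~1]{AG} in this notation.

\begin{assumption}[FBC with threshold $s$]\label{ass:fbc}
The matrix $X=WH$ is nonnegative of rank $d$, we have $s\geq d$, and the following hold.
\begin{enumerate}
\item[a.] The columns of $W$ are the vertices of $\conv(W)$, each listed once.
\item[b.] Each column of $H$ is nonnegative with sum one.
\item[c.] Every facet of $\conv(W)$ has dimension $d-2$ and carries at least $s$ data points, which span its affine hull.
\item[d.] Every half-space in $\F(X)\setminus\F(W)$ has fewer than $s$ data points on its boundary.
\end{enumerate}
\end{assumption}

Two comments are in order.
\begin{itemize}
\item We take $d\geq2$. Otherwise condition~c forces $\conv(W)$ to be a single point, and there is nothing to prove.
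\item Condition~d regards two facets as the same when they bound the same half-space. This is the meaning in~\cite{AG}: in their Example~1, the sides of $\conv(W)$ are strictly longer than the sides of $\conv(X)$ with which they are identified.
\end{itemize}

\subsection{Uniqueness}

\begin{theorem}[Uniqueness of $W$ under the FBC]\label{th:main}
If $X=WH$ satisfies the FBC with threshold $s$, then
\begin{equation}\label{eq:main}
\F(W)=\F_s(X),\qquad\text{and hence}\qquad \conv(W)=\bigcap_{K\in\F_s(X)}K .
\end{equation}
In particular, $X$ and $s$ determine $r$, and they determine $W$ up to a permutation of its columns.
\end{theorem}

\begin{proof}
By~b, the data points lie in $\conv(W)$. By~c, $\aff(X)$ contains every facet of $\conv(W)$, hence every vertex. So $\aff(W)=\aff(X)$. A half-space in $\F(W)$ contains all the data points, and by~c its boundary is spanned by at least $s$ of them. This says that $\F(W)\subseteq\F_s(X)$. The reverse inclusion is condition~d. Intersecting these half-spaces gives $\conv(W)$, whose vertices are the columns of $W$ by~a.
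\end{proof}

\begin{corollary}[Different thresholds]\label{cor:two}
Let $X=WH$ and $X=\hat W\hat H$ satisfy the FBC with thresholds $s\geq\hat s$. Then $\conv(\hat W)\subseteq\conv(W)$. If the two polytopes have equally many facets, then $\hat W=W\Pi$ for a permutation matrix $\Pi$. This is the case when $W$ and $\hat W$ both have $r$ columns and either $r=d$ or $d\leq3$.
\end{corollary}

\begin{proof}
We have $\F(W)=\F_s(X)\subseteq\F_{\hat s}(X)=\F(\hat W)$, and nested finite sets of the same size are equal. If $r=d$ or $d\leq3$, a polytope of dimension $d-1$ with $r$ vertices is a simplex or a polygon, and so has $r$ facets.
\end{proof}

\begin{remark}[Counting is enough]
The formula for $\conv(W)$ in~\eqref{eq:main} remains true if the spanning requirement in~c is weakened to $\aff(W)=\aff(X)$. Condition~d still gives the inclusion~$\subseteq$. Conversely, let $y\in\aff(X)$ lie in every member of $\F_s(X)$. Let $f\geq0$ be a facet inequality of $\conv(W)$, and let $z$ be the mean of the data points where $f=0$. A member of $\F(X)$ with $z$ on its boundary has all these points on its boundary, so it belongs to $\F_s(X)$ and contains $y$. Hence $z+\varepsilon(y-z)\in\conv(X)$ for small $\varepsilon>0$. Applying $f$ gives $f(y)\geq0$, and so $y\in\conv(W)$.
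\end{remark}

\subsection{Non-uniqueness in the remaining cases}

With two thresholds, the proof in~\cite{AG} picks a facet of the polytope with the larger threshold that is not a facet of the other one, and reaches a contradiction. This establishes only the inclusion in Corollary~\ref{cor:two}. From dimension three on, the inclusion can be strict even for equal $r$, because a cut can add a facet without changing the number of vertices.

\begin{example}[$d=4$, $r=5$]\label{ex:pyramid}
Let
\[
X=\left(\begin{array}{ccccc|cccccc}
0&6&0&6&0&0&0&2&4&3&4\\
0&0&6&6&0&0&0&2&4&3&4\\
3&0&0&0&6&4&5&4&2&0&0\\
1&1&1&1&1&1&1&1&1&1&1
\end{array}\right).
\]
Let $\hat W$ consist of the first five columns, and obtain $W$ from $\hat W$ by changing the entry $3$ to $0$. Then $\conv(W)$ is a square pyramid, and $\conv(\hat W)=\conv(X)$ is this pyramid with one corner cut off. In the hyperplane $x_4=1$, the facets of $\conv(\hat W)$ and the columns of $X$ lying on them are
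\[
\begin{array}{ll@{\qquad\quad}ll}
x_1\geq0: & 1,3,5,6,7, & x_1+x_3\leq6: & 2,4,5,8,9,\\
x_2\geq0: & 1,2,5,6,7, & x_2+x_3\leq6: & 3,4,5,8,9,\\
x_3\geq0: & 2,3,4,10,11, & x_1+x_2+2x_3\geq6: & 1,2,3,10.
\end{array}
\]
The five inequalities with five points are the facets of $\conv(W)$. So $W$ satisfies the FBC with $s=5$, and $\hat W$ satisfies them with $\hat s=4$.
\end{example}

The same cut works for every pair $(r,d)$ not covered by Corollary~\ref{cor:two}. We write $e_i$ for the $i$th unit vector.

\begin{theorem}[Sharpness]\label{th:sharp}
For all $r>d\geq4$, some matrix of rank $d$ has two factorizations with $r$ basis vectors each that satisfy the FBC, with thresholds $d+1$ and $d$, and have different polytopes.
\end{theorem}

\begin{proof}
We work in $\R^k$ with $k=d-1\geq3$. Take the polygon whose vertices are $0,e_1,e_2$ and $r-d\geq1$ further points on the quarter of the unit circle between $e_1$ and $e_2$. Let $P$ be the convex hull of this polygon and $e_3,\dots,e_k$. It is an iterated pyramid with $r$ vertices, in which the neighbors of $0$ are $e_1,\dots,e_k$. Put
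\[
\ell(x)=x_3+\sum_{i=1}^k x_i,\qquad \hat P=\{x\in P\mid \ell(x)\geq1\}.
\]
The cut removes only the vertex $0$. The only edge with endpoints strictly on opposite sides of $\{\ell=1\}$ is $[0,e_3]$. So $\hat P$ has the vertices of $P$ with $0$ replaced by $e_3/2$.

Since $P$ is a pyramid with apex $e_3$, each of its facets contains $e_3$ or the whole polygon. It therefore contains a point with $\ell>1$, and leaves a facet of $\hat P$ after the cut. The only other facet of $\hat P$ is the simplex $G$ with the $k$ vertices $e_3/2$ and $e_i$, $i\neq3$.

As data points, take the vertices of $\hat P$, one point in the relative interior of $G$, and two points in the relative interior of each other facet of $\hat P$. Their convex hull is $\hat P$, and they span each of its facets. The facet $G$ carries exactly $d$ of them, and every other facet at least $d+1$. Append a coordinate equal to $1$ to all points, so that the data matrix is nonnegative of rank $d$. Then $P$ satisfies the FBC with threshold $d+1$, and $\hat P$ satisfies them with threshold $d$.
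\end{proof}

\section{Brute-force facet-based polytope identification (BFPI)}\label{sec:bfpi}

\paragraph{Preprocessing}
Under the FBC, $\aff(X)=\aff(W)$ has dimension $d-1<\rank(X)$, so no column of $X$ is zero. The preprocessing of~\cite{AG} then amounts to discarding repeated columns and choosing coordinates on $\aff(X)$ whose origin is the mean of the data points. We use these coordinates from now on. The data lie in $\R^{d-1}$, and $0$ is interior to their convex hull. Put
\[
Q=\{\theta\mid \theta^\top x\leq1\text{ for all data points }x\},\qquad
K_\theta=\{x\mid\theta^\top x\leq1\},
\]
and let $J(\theta)$ be the set of data points with $\theta^\top x=1$.

\paragraph{Identifiability}
Given $s$, BFPI \cite[Algorithm~1]{AG} lists the vertices $\theta$ of $Q$ with $|J(\theta)|\geq s$. It returns the vertices of the intersection of the corresponding half-spaces $K_\theta$, in the original coordinates.

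\begin{theorem}[Recovery by BFPI]\label{th:bfpi}
If $X=WH$ satisfies the FBC with threshold $s$, then BFPI returns the columns of $W$ in some order.
\end{theorem}

\begin{proof}
Since $0$ is interior, every member of $\F(X)$ has the form $K_\theta$ with $\theta\in Q$. A point $\theta\in Q$ is a vertex exactly when $J(\theta)$ contains $d-1$ linearly independent points, that is, when $J(\theta)$ affinely spans the boundary of $K_\theta$. So BFPI intersects the members of $\F_s(X)$, and~\eqref{eq:main} applies.
\end{proof}

\section{Greedy FPI (GFPI)}\label{sec:gfpi}

GFPI \cite[Algorithm~2]{AG} is given the number $T$ of facets of $\conv(W)$ in place of $s$. With the noiseless parameters of \cite[Theorem~5]{AG}, its step $t$ chooses a solution $\theta_t$ of
\begin{equation}\label{eq:greedy}
\max_{\theta\in Q}\ |J(\theta)|\quad\text{such that}\quad \theta^\top m_i\leq1-\eta\ \text{ for all } i<t,
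\end{equation}
where $m_i$ is the mean of $J(\theta_i)$ and $\eta>0$ is a margin. It fits a hyperplane through $J(\theta_t)$ and stops after $T$ steps. If $T=d$, the last step has an extra constraint meant to make the output bounded. The theorem just cited asserts recovery under the FBC for small $\eta$. However, \eqref{eq:greedy} may select a face that is not a facet.

\begin{example}\label{ex:edge}
Before preprocessing, let $W=I_4$. As data, take $e_1,\dots,e_4$, three points inside the edge $[e_1,e_2]$, and one point inside the edge $[e_3,e_4]$. The facets carry $6,6,4,4$ points, so the FBC hold with $s=d=T=4$. For all small $\eta$, the first two steps select the two facets with six points, which meet in $[e_1,e_2]$. Since $\theta_1^\top m_2<1$ and $\theta_2^\top m_1<1$, the vector $(\theta_1+\theta_2)/2$ is feasible at the third step for small $\eta$. It selects the five points of $[e_1,e_2]$, while every other available face has at most four. Thus three of the four fitted planes contain this edge, and they cannot be the four facet planes of $\conv(W)$.
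\end{example}

To repair the algorithm, keep every constraint in~\eqref{eq:greedy}, but \emph{accept} $K_{\theta_t}$ only if $J(\theta_t)$ has rank $d-1$. Stop after $T$ acceptances and return the vertices of the intersection of the accepted half-spaces. The extra constraint at the last step is omitted.

\begin{theorem}[Recovery by GFPI with a rank test]\label{th:gfpi}
If $X=WH$ satisfies the FBC and $\eta$ is small enough, the repaired algorithm returns the columns of $W$ in some order.
\end{theorem}

\begin{proof}
Choose $\eta>0$ such that $\theta^\top x\leq1-n\eta$ whenever $K_\theta\in\F(W)$ and $x$ is a data point outside $J(\theta)$. Each such $\theta$ stays feasible until it is selected. Indeed, suppose that it is feasible at step $t$ and that $\theta^\top m_t>1-\eta$. The choice of $\eta$ gives $J(\theta_t)\subseteq J(\theta)$, and the optimality of $\theta_t$ gives equality. Since this set has rank $d-1$, we get $\theta_t=\theta$, and $K_\theta$ is accepted.

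Therefore $|J(\theta_t)|\geq s$ as long as a member of $\F(W)$ is missing, and every accepted half-space belongs to $\F_s(X)=\F(W)$. No set $J(\theta_t)$ is selected twice, because its own constraint excludes it. So all $T$ members of $\F(W)$ are accepted after finitely many steps.
\end{proof}

\begin{remark}[Number of steps]
A rejected set has at least $s$ points and lies on two facets of $\conv(X)$. By~\eqref{eq:main}, it lies on two facets of $\conv(W)$. Hence, if no two facets of $\conv(W)$ share $s$ data points, nothing is rejected and the algorithm takes exactly $T$ steps. This always holds when $d\leq3$.
\end{remark}

\section{Conclusion}

Under the FBC, the facet half-spaces of $\conv(W)$ are those of $\conv(X)$ that carry at least $s$ data points. This identity proves uniqueness (Theorem~\ref{th:main}) and yields the guarantees for BFPI and for the repaired GFPI (Theorems~\ref{th:bfpi} and~\ref{th:gfpi}). It also shows what must be known besides the data. The threshold always determines $W$, and so does the number of facets. The number $r$ of vertices is guaranteed to do so only when $r=d$ or $d\leq3$ (Corollary~\ref{cor:two} and Theorem~\ref{th:sharp}).

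\end{document}
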